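# A Spectrally Balanced Primal-Dual Algorithm with Nearly Optimal Primal Complexity for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced primal-dual methods, such as the triple-Bregman algorithm of Yu and He, solve extra dual subproblems in order to solve fewer primal ones. We determine how much can be saved in this way, for every coupling matrix and up to logarithmic factors. Consider a convex-concave problem with a known bilinear coupling $A$, singular values $s_1\ge s_2\ge\cdots$, and domains contained in balls of radii $R_1,R_2$. We give a randomized algorithm that reaches duality gap $\varepsilon$ with
$$\widetilde O\Big(1+\min_{k\ge0}\big\{\sqrt k+s_{k+1}R_1R_2/\varepsilon\big\}\Big)$$
primal subproblems, each with a quadratic kernel of the form identity plus low rank. The number of dual proximal steps is polynomial in $3+\|A\|R_1R_2/\varepsilon$. In particular, $\widetilde O(1+\sqrt{\|A\|_FR_1R_2/\varepsilon})$ primal subproblems suffice, without smoothness or strong convexity. For every $A$, we prove a lower bound that matches up to logarithms. It holds for all randomized methods with arbitrary Bregman kernels and polynomially many subproblems. Both bounds extend to strongly convex objectives. They concern numbers of subproblems, not running time.

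## 1. Introduction

We study the saddle point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathscr L(x,y):=f(x)+\langle Ax,y\rangle-g(y).\tag{1.1}$$
The functions $f$ and $g$ are proper, closed and convex, and their domains lie in the origin-centered Euclidean balls of radii $R_1$ and $R_2$. They have strong convexity moduli $\varrho_1,\varrho_2\ge0$, either of which may be zero.

The primal-dual hybrid gradient (PDHG) method [6, 7] alternates one subproblem in $f$ with one in $g$. In many models the second is much cheaper, which suggests moving work to the dual side. The balanced augmented Lagrangian method [10] does this with a richer dual kernel, and the symmetric algorithm of [11] with a second dual step. The triple-Bregman balanced primal-dual algorithm (TBDA) of Yu and He [24] combines the two ideas. With step sizes absorbed into the Bregman distances $\mathscr B$, it is
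$$\begin{aligned}
\tilde y^{t+1}&=\arg\min_y\{g(y)-\langle Ax^t,y\rangle+\mathscr B_\phi(y,y^t)\},\\
x^{t+1}&=\arg\min_x\{f(x)+\langle Ax,\tilde y^{t+1}\rangle+\mathscr B_\psi(x,x^t)\},\\
\bar x^{t+1}&=x^{t+1}+\sigma(x^{t+1}-x^t),\\
y^{t+1}&=\arg\min_y\{g(y)-\langle A\bar x^{t+1},y\rangle+\mathscr B_\varphi(y,y^t)\}.
\end{aligned}$$
Their analysis enlarges the admissible step sizes by a constant factor, and the rate for convex problems remains $O(1/N)$. This leaves open the question behind the approach: *if dual steps are cheap and kernels can be chosen freely, how many primal subproblems are needed?*

Known lower bounds for first-order, proximal and distributed methods [2, 16, 20, 23, 25] are stated through the norm of the coupling, and do not answer this for a given $A$. Sliding methods [13] separate the costs of different oracles, but save gradients of a smooth term. Path-following methods take about $\sqrt{\operatorname{rank}A}$ steps [4, 14, 22], which is many when the rank is large. One can split $A$ into a part of rank $k$ and a small remainder, as is done for a different oracle in [12]. However, running path following inside a splitting method then *multiplies* the two iteration counts.

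We show that the counts can be made to *add*, and that their sum is nearly optimal. For a target gap $\varepsilon>0$, put
$$\hat\varrho_i=\max\{\varrho_i,\varepsilon/R_i^2\},\qquad \omega=\sqrt{\hat\varrho_1\hat\varrho_2},\qquad \kappa=3+\frac{\|A\|R_1R_2+\varrho_1R_1^2+\varrho_2R_2^2}{\varepsilon}.$$
With $s_j=0$ for $j>\operatorname{rank}A$, define
$$\mathcal I=\min_{k=0,1,2,\dots}\Big\{\sqrt k+\frac{s_{k+1}}{\omega}\Big\}.\tag{1.2}$$
Our spectrally balanced primal-dual algorithm (SBDA) is randomized. It uses $O((1+\mathcal I)\log^5\kappa)$ primal subproblems and $\kappa^{O(1)}$ Euclidean proximal steps on $g$ (Theorem 3.8). Conversely, for every $A$, any method with $\kappa^{O(1)}$ subproblems needs $\Omega(\mathcal I/\sqrt{\log\kappa})-1$ primal ones (Theorem 4.1).

Taking $k=0$ gives $\mathcal I\le\|A\|/\omega$, the order of the PDHG bound. Since $s_{k+1}\le\|A\|_F/\sqrt{k+1}$, taking $k=\lfloor\|A\|_F/\omega\rfloor$ gives $\mathcal I\le2\sqrt{\|A\|_F/\omega}$. Omitting logarithms and additive constants, we obtain these primal counts.

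| Assumption | PDHG | SBDA, at most |
|---|---|---|
| convex | $\lVert A\rVert R_1R_2/\varepsilon$ | $(\lVert A\rVert_FR_1R_2/\varepsilon)^{1/2}$ |
| $\varrho_1>0$ | $\lVert A\rVert R_2/\sqrt{\varrho_1\varepsilon}$ | $(\lVert A\rVert_FR_2/\sqrt{\varrho_1\varepsilon})^{1/2}$ |
| $\varrho_1,\varrho_2>0$ | $\lVert A\rVert/\sqrt{\varrho_1\varrho_2}$ | $(\lVert A\rVert_F/\sqrt{\varrho_1\varrho_2})^{1/2}$ |

Several ingredients are classical: entropic smoothing and its implementation by sampling [1, 4], proximal path following [22], Peaceman–Rachford splitting [15], and regularization to make residuals small [19]. The new ingredient is a warm-start principle (Lemmas 3.5 and 3.6). With extrapolation, the cost of re-evaluating a smoothed resolvent depends only logarithmically on how far its argument moves. It is governed by the amount by which the reflected resolvent fails to preserve that distance. These losses telescope along the splitting iteration.

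Section 2 fixes the model and recalls some known facts. Section 3 presents and analyzes the SBDA. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

Write $z=(x,y)$, $F(z)=f(x)+g(y)$ and $Sz=(A^\top y,-Ax)$. For $z,z'\in\operatorname{dom}F$, let
$$\Delta(z,z')=\mathscr L(x,y')-\mathscr L(x',y)=F(z)-F(z')-\langle Sz,z'\rangle.$$
This function is antisymmetric. We measure accuracy by the full duality gap
$$\mathcal G(z)=\sup_{z'\in\operatorname{dom}F}\Delta(z,z')=F(z)+F^*(-Sz),$$
which is $+\infty$ outside $\operatorname{dom}F$. A saddle point exists because $\operatorname{dom}F$ is bounded. For $H\succ0$ we write $\|h\|_H=\sqrt{\langle h,Hh\rangle}$. All constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

**Definition 2.1.** A *method* knows $A,R_1,R_2,\varrho_1,\varrho_2,\varepsilon$, and may use randomness and arbitrary real computation. It accesses $f$ and $g$ only through subproblems. In a *primal subproblem* it chooses a proper closed strictly convex function $\psi$. It receives the minimizer $x$ of $f+\psi$ and the value $f(x)$, or is told that the domains are disjoint. A *dual subproblem* is the same with $g$ in place of $f$. All choices may be adaptive.

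This covers the TBDA with any adaptively chosen strictly convex kernels.

We use Prékopa's theorem [21], that marginals of log-concave functions are log-concave, and the next two results.

**Proposition 2.2.** *Let $\pi$ be a log-concave function on $\mathbb R^d$ with full-dimensional support, and let $\chi(p)=\log\int e^{\langle p,\xi\rangle}\pi(\xi)\,d\xi$. Let $p$ and $p+h$ be interior to $\operatorname{dom}\chi$. Put $H=\nabla^2\chi(p)$, $r=\|h\|_H$ and $d(h)=\nabla\chi(p+h)-\nabla\chi(p)$.*

*(i) If $r<1$, then*
$$(1-r)^2H\preceq\nabla^2\chi(p+h)\preceq(1-r)^{-2}H,\qquad \|d(h)-Hh\|_{H^{-1}}\le\frac{r^2}{1-r}.$$

*(ii) $\langle d(h),h\rangle\ge r^2/(1+r)$.*

*(iii) If $\pi$ equals $1$ on a convex set and $0$ elsewhere, then $\|p\|_H^2\le d$.*

The function $\chi$ is self-concordant by [4, Lemma 2], so (i) and (ii) are standard [18, Section 5.1]. Part (iii) states that the logarithm of a log-concave density on $\mathbb R^d$ has variance at most $d$ [9].

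**Proposition 2.3** ([8, Corollary 1]). *Let $d\ge2$, and let $V:\mathbb R^d\to\mathbb R$ be $m_0$-strongly convex with an $M_0$-Lipschitz gradient and a known minimizer. Let $0<\zeta<1/2$. Consider the iteration $u\leftarrow u-h\nabla V(u)+\sqrt{2h}\,\xi$, with fresh standard Gaussian vectors $\xi$. With an explicit Gaussian start and an explicit step $h\le1/M_0$, it produces in $\operatorname{poly}(d,M_0/m_0,1/\zeta)$ steps a point whose law is within $\zeta$, in total variation, of the density proportional to $e^{-V}$.*

## 3. The Spectrally Balanced Primal-Dual Algorithm

### 3.1. Algorithmic framework: SBDA

Let $k$ attain the minimum in (1.2), and replace it by $\max\{k,2\}$. Since $\mathcal I\le s_1/\omega\le\kappa$, we have $\sqrt k\le\kappa$.

We first normalize the problem. Measure $x$ in units of $\sqrt{\varepsilon/\hat\varrho_1}$ and $y$ in units of $\sqrt{\varepsilon/\hat\varrho_2}$. Then divide both $\mathscr L$ and $\varepsilon$ by $\varepsilon\max\{1,s_{k+1}/\omega\}$. We keep the original values of $\kappa$ and $\mathcal I$, and put $\ell=\log\kappa$. Using the truncated singular value decomposition, padded with zeros if necessary, we may assume the following throughout this section.

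- **(N1)** $A=B^\top C+A_2$, where $B$ and $C$ have $k$ rows, $\|B\|\le1$, $\|C\|\le\|A\|\le\kappa$ and $\|A_2\|\le1$.
- **(N2)** $1\le1/\varepsilon\le\kappa$ and $\sqrt k+1/\varepsilon\le\mathcal I+3$.
- **(N3)** Both domains lie in balls of radius $\kappa$. Each of $f,g$ is $\varepsilon$-strongly convex or has its domain in the unit ball.

Let $S_2z=(A_2^\top y,-A_2x)$ and $\Lambda=100\kappa^5$. For $u\in\mathbb R^k$ and $b\in\mathbb R^m$, define
$$\Phi(u,y)=g(y)+\tfrac12\|y\|^2+\tfrac\Lambda2\|By-u\|^2,\qquad \varphi_b(u)=\min_y\{\Phi(u,y)-\langle b,y\rangle\},$$
and let $y_b(u)$ be the minimizer. We smooth in the $k$ variables $u$ only, at a temperature $\mu>0$:
$$\Psi(\theta,b)=\mu\log\Big[\Big(\frac{\Lambda}{2\pi\mu}\Big)^{k/2}\int_{\mathbb R^k}\exp\Big(\frac{\langle\theta,u\rangle-\varphi_b(u)}{\mu}\Big)du\Big].\tag{3.1}$$
For $w=(a,b)\in\mathbb R^n\times\mathbb R^m$, the *reduced problem at $w$* is
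$$\begin{aligned}
x(w)&=\arg\min_x\{f(x)+\tfrac12\|x-a\|^2+\Psi(Cx,b)\},\\
\theta(w)&=Cx(w),\qquad (u(w),y(w))=\nabla\Psi(\theta(w),b).
\end{aligned}\tag{3.2}$$
The map $z(w)=(x(w),y(w))$ is a smoothed resolvent of (1.1) with $A_2$ removed. Its residual for the full problem is
$$v(w)=w-z(w)+S_2z(w).$$

All temperatures below lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. Fix a tolerance $\tau=\kappa^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. We call the reduced problem *solved* when we hold vectors $\tilde z,\tilde\theta$ within distance $\tau$ of $z(w),\theta(w)$.

The algorithm uses three procedures. START (Lemma 3.3) solves a reduced problem from scratch. MOVE (Lemma 3.6) passes from a solved reduced problem to another one. The third is
$$\mathrm{ROUND}(\tilde z,\rho)=\arg\min_z\{F(z)+\kappa^2\|z-\tilde z\|^2/\rho\},$$
which takes one subproblem of each kind.

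> **Algorithm 1 (SBDA).**
>
> 1. Set $G=8\kappa^3$ and $z^0=\mathrm{ROUND}(0,2\kappa)$.
> 2. While $G>\varepsilon$, perform the following *phase*.
>    - Set $\mu=G/(100k\log(1+\Lambda))$ and $w=z^0-S_2z^0$. Solve the reduced problem at $w$ by START.
>    - For $\lambda=1,\frac12,\frac14,\dots$, ending with the first value at most $10^{-4}\varepsilon$, repeat the following $15/\lambda$ times. Compute
>    $$w^+=w-2\big((1+\lambda)I+S_2\big)^{-1}\big(w-\tilde z+S_2\tilde z+\lambda(\tilde z-z^0)\big),\tag{3.3}$$
>    apply MOVE from $w$ to $w^+$, and replace $w$ by $w^+$.
>    - Replace $z^0$ by $\mathrm{ROUND}(\tilde z,\tau)$ and $G$ by $G/2$.
> 3. Return $z^0$.

### 3.2. Properties of the reduced problem

A *graph point* is a tuple $Z=(\theta,u,b,y)$ with $(u,y)=\nabla\Psi(\theta,b)$. Let $\|\cdot\|_Z$ be the norm given by $\nabla_\theta^2\Psi(\theta,b)$, and let $\|\cdot\|_Z^*$ be its dual. We write $\|\cdot\|_w$ when $Z$ comes from (3.2). Define two quadratic forms:
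$$Q_g=\langle y,b-y\rangle+\langle\theta,u\rangle,\qquad Q_f=\langle x,a-x\rangle-\langle\theta,u\rangle.$$

**Lemma 3.1.** *The following statements hold.*

*(i) $\Psi$ is convex and differentiable, $\Lambda^{-1}I\preceq\nabla^2_\theta\Psi\preceq2I$, and $\Psi(\cdot,b)/\mu$ satisfies Proposition 2.2(i).*

*(ii) $Q_g(Z-Z')\ge0$ for all graph points $Z,Z'$.*

*(iii) For every $w$, we have $z(w)\in\operatorname{dom}F$. Moreover, for all $z'\in\operatorname{dom}F$,*
$$\Delta(z(w),z')\le\langle v(w),z(w)-z'\rangle+\delta,\qquad \delta:=\frac{\mu k}2\log(1+\Lambda)+\frac{\varepsilon}{200}.\tag{3.4}$$

*(iv) For any fixed $c$, one can estimate $\nabla\Psi$ and $\nabla_\theta^2\Psi$ at a given point within $\kappa^{-c}$, with failure probability at most $\kappa^{-c}$. This takes $\kappa^{O_c(1)}$ Euclidean proximal steps on $g$.*

*Proof.* (i) The conjugate of $\varphi_b$ is
$$\theta\mapsto(g+\tfrac12\|\cdot\|^2)^*(b+B^\top\theta)+\|\theta\|^2/(2\Lambda).$$
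Hence $\varphi_b$ has a $\Lambda$-Lipschitz gradient and is strongly convex with modulus $\Lambda/(1+\Lambda)\ge\frac12$. Let $U$ have density proportional to the integrand in (3.1). Differentiation under the integral gives
$$\nabla\Psi=(\mathbb EU,\ \mathbb E\,y_b(U)),\qquad\nabla^2_\theta\Psi=\operatorname{Cov}(U)/\mu.\tag{3.5}$$
The Hessian bounds are the Cramér–Rao and Brascamp–Lieb [3] inequalities. The exponent in (3.1) is convex in $(\theta,b)$, so $\Psi$ is convex by Hölder's inequality. Proposition 2.2 applies with $p=\theta/\mu$.

(ii) The function $\varphi_b(u)+\frac12\|b\|^2$ is a partial minimum of a jointly convex function, so it is convex in $(u,b)$. By Prékopa's theorem, $\Psi(\theta,b)-\frac12\|b\|^2$ is concave in $b$. At a graph point this gives
$$\Psi(\theta,b+d)\le\Psi(\theta,b)+\langle y,d\rangle+\tfrac12\|d\|^2.$$
Test the supremum defining $\Psi^*(u',y')$ at $(\theta,b+y'-y)$. For all $(u',y')$, we get
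$$\Psi^*(u',y')\ge\Psi^*(u,y)+\langle\theta,u'-u\rangle+\langle b,y'-y\rangle+\tfrac12\|y'-y\|^2.\tag{3.6}$$
Adding this inequality for the two orders of $Z,Z'$ proves (ii).

(iii) Put $\delta_0=\frac{\mu k}2\log(1+\Lambda)$. Comparing the integrand in (3.1) with two Gaussians centered at its mode gives $\Phi^*\le\Psi\le\Phi^*+\delta_0$. Thus $\Phi-\delta_0\le\Psi^*\le\Phi$. Apply (3.6) at the solution of (3.2), with $u'=By'$:
$$g(y')\ge g(y)+\tfrac\Lambda2\|By-u\|^2+\langle Cx,By'-u\rangle+\langle b-y,y'-y\rangle-\delta_0.$$
In particular, $g(y)$ is finite. The optimality condition for $x$ is
$$a-x-C^\top u\in\partial f(x).\tag{3.7}$$
Adding the corresponding subgradient inequality yields
$$\begin{aligned}F(z')\ge{}&F(z)+\langle w-z,z'-z\rangle-\langle(S-S_2)z,z'\rangle-\delta_0\\&+\tfrac\Lambda2\|By-u\|^2+\langle Cx',By-u\rangle.\end{aligned}$$
The last line is at least $-\kappa^4/(2\Lambda)\ge-\varepsilon/200$. Since $\langle S_2z,z\rangle=0$, (3.4) follows.

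(iv) The mode of $U$ is $B\operatorname{prox}_g(b+B^\top\theta)+\theta/\Lambda$. Its potential has gradient $(\Lambda(u-By_b(u))-\theta)/\mu$. The proximal gradient method finds $y_b(u)$ within $\zeta$ in $O(\Lambda\log(\kappa/\zeta))$ proximal steps. This error changes one Gaussian transition in Proposition 2.3 by at most $\zeta\sqrt{\Lambda/\mu}$ in total variation. So we can sample $U$ to any inverse polynomial accuracy at polynomial cost.

Estimate (3.5) by empirical moments. We have $\|y_b(U)\|\le\kappa$, and the coordinates of $U-\mathbb EU$ have fourth moments $O(\mu^2)$ by log-concavity. By Chebyshev's inequality, polynomially many exact samples suffice. A union bound lets us replace them by sufficiently accurate approximate samples. ∎

Until the proof of Theorem 3.8, we assume that all estimates from (iv) succeed.

By (3.7) and the monotonicity of $\partial f$, the form $Q_f$ is nonnegative on the difference of two solutions of (3.2). This remains true if their temperatures differ. At a common temperature, the sum of $Q_f$ and $Q_g$ on this difference is the *loss*
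$$q(w,w')=\langle z-z',w-w'\rangle-\|z-z'\|^2\ge0,$$
where $z=z(w)$ and $z'=z(w')$. So both forms lie in $[0,q]$, the map $z(\cdot)$ is nonexpansive, and
$$\|(2z-w)-(2z'-w')\|^2=\|w-w'\|^2-4q(w,w').\tag{3.8}$$

Now fix a line $w+td$. For an interval $J$ of parameters, let $q(J)$ be the loss between its endpoints, and let $z_J$ be the increment of $z$. Then
$$q(J)/|J|=\langle z_J,d\rangle-\|z_J\|^2/|J|.$$
The first term is additive under subdivision, and $\|z_J\|^2/|J|$ is subadditive by Cauchy–Schwarz. Since $q\ge0$, nonoverlapping intervals $J_i\subseteq J$ satisfy
$$\sum_i\frac{q(J_i)}{|J_i|}\le\frac{q(J)}{|J|}.\tag{3.9}$$
In particular, $q(J_i)\le q(J)$.

### 3.3. Solving the reduced problems

Call a guess $\hat\theta$ *warm at $w$* if $\|\hat\theta-\theta(w)\|_w\le\sqrt\mu/50$.

**Lemma 3.2.** *There is a procedure, called a correction, which takes $w$ and $\hat\theta$ and either solves the reduced problem at $w$ or reports failure. It does not fail if $\hat\theta$ is warm. It uses $O(\ell)$ primal subproblems and $\kappa^{O(1)}$ proximal steps on $g$.*

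*Proof.* Use estimates of accuracy $\tau'=\kappa^{-c_1}$, with $c_1$ sufficiently larger than $c_0$. Let $H$ be a symmetric estimate of $\nabla^2_\theta\Psi(\hat\theta,b)$, so that $I/(2\Lambda)\preceq H\preceq3I$. Starting from $\theta=\hat\theta$, repeat $O(\ell)$ times:
$$\begin{aligned}
\tilde u&\approx\nabla_\theta\Psi(\theta,b),\\
x^+&=\arg\min_x\{f(x)+\langle\tilde u,Cx\rangle+\tfrac12\|x-a\|^2+\tfrac12\|Cx-\theta\|_H^2\},\\
\theta^+&=Cx^+.
\end{aligned}\tag{3.10}$$
Accept if the last step satisfies $\|\theta^+-\theta\|\le12\Lambda\tau'$.

On acceptance, the 1-strongly convex objective in (3.2) has at $x^+$ the subgradient
$$C^\top\big(\nabla_\theta\Psi(\theta^+,b)-\tilde u-H(\theta^+-\theta)\big).$$
Hence $\|x^+-x(w)\|\le61\kappa\Lambda\tau'$. By Lemma 3.1(i) and (ii), $\nabla_b\Psi(\cdot,b)$ is $\sqrt2$-Lipschitz. So $x^+$, $\theta^+$ and an estimate of $\nabla_b\Psi(\theta^+,b)$ solve the reduced problem.

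Suppose now that $\hat\theta$ is warm, and put $\theta^*=\theta(w)$. By Proposition 2.2(i), $H$ lies between $0.9$ and $1.1$ times the Hessian at $\theta^*$. Consequently $\hat\theta$ lies in the ball $\|\theta-\theta^*\|_H\le\sqrt\mu/20$, and all Hessians on that ball lie between $H/2$ and $3H/2$. Monotonicity of $\partial f$ gives
$$\langle\tilde u-u(w)+H(\theta^+-\theta),\ \theta^+-\theta^*\rangle\le0.$$
For $\theta$ in the ball, it follows that
$$\|\theta^+-\theta^*\|_H\le\|H(\theta-\theta^*)-\tilde u+u(w)\|_{H^{-1}}\le\tfrac12\|\theta-\theta^*\|_H+\sqrt{2\Lambda}\,\tau'.$$
The iterates stay in the ball. After $O(\ell)$ steps they are within Euclidean distance $6\Lambda\tau'$ of $\theta^*$, and the test is passed. ∎

The primal step in (3.10) is a TBDA-type subproblem with kernel $\frac12\|x\|^2_{I+C^\top HC}$. The extra dual steps supply both the prediction $\tilde u$ and this kernel. The next lemma is the usual short-step path-following argument.

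**Lemma 3.3 (START).** *At any temperature used by Algorithm 1, a reduced problem can be solved with $O(\sqrt k\,\ell)$ corrections.*

*Proof.* Since $\|\theta(w)\|\le\kappa^2$, the guess $0$ is warm at temperature $2\cdot10^4\kappa^4$. We lower the temperature from there. It suffices to show that the computed solution at $\mu$ is warm at $\mu'$ whenever
$$0\le1-\mu'/\mu\le\frac1{100\sqrt{k+1}}.$$

Let $(\theta,u)$ and $(\theta',u')$ be the exact solutions at these temperatures. Apply Proposition 2.2 to the epigraph of $\varphi_b$ in $\mathbb R^{k+1}$. Then $\chi((\theta,-1)/\mu)-\Psi(\theta,b)/\mu$ does not depend on $\theta$. Put
$$p=(\theta,-1)/\mu,\qquad p'=(\theta,-1)/\mu',\qquad p''=(\theta',-1)/\mu',$$
and use the norm of $\nabla^2\chi(p')$. Part (iii) gives $\|p-p'\|\le1/100$. By part (i), $\nabla\chi(p)-\nabla\chi(p')$ has dual norm at most $1/99$. Also, $Q_f\ge0$ gives
$$\langle\nabla\chi(p'')-\nabla\chi(p),p''-p'\rangle=\langle u'-u,\theta'-\theta\rangle/\mu'\le0.$$
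With $r=\|p''-p'\|$, part (ii) now gives $r^2/(1+r)\le r/99$. So $r\le1/98$, and the same distance measured at $p''$ is at most $1/97$. This says that $\|\theta-\theta'\|_w\le\sqrt{\mu'}/97$ at temperature $\mu'$. The additional error $\tau$ leaves the guess warm. ∎

We now turn to the warm-start principle. Every quadratic form $Q$ satisfies
$$Q(P-\bar Z)+\tfrac14Q(Z_+-Z_-)=\tfrac12Q(P-Z_+)+\tfrac12Q(P-Z_-),\qquad\bar Z=\frac{Z_++Z_-}2.\tag{3.11}$$

**Lemma 3.4.** *Let $0<\rho\le\sqrt\mu/4$, and let $Z_\pm$ be graph points with $Q_g(Z_+-Z_-)\le4\rho^2$. Let $Z$ be a graph point with the same $b$-component as their midpoint $\bar Z$. If $(\alpha,\beta)$ are the $(\theta,u)$-components of $\bar Z-Z$, then*
$$\nu:=\big(\|\alpha\|_Z^2+(\|\beta\|_Z^*)^2\big)^{1/2}\le6\rho+\frac{3}{2\rho}\langle\alpha,\beta\rangle.$$

*Proof.* Choose dual coordinates for $\theta$ and $u$ in which both local norms are Euclidean. Write $Z=(\theta,u,b,y)$ and $d(h)=\nabla_\theta\Psi(\theta+h,b)-u$. Apply (3.11) to $Q_g$, with $P$ the graph point over $(\theta+h,b)$. The right side is nonnegative and $P-\bar Z$ has zero $b$-component. Therefore
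$$\langle h-\alpha,\ d(h)-\beta\rangle\ge-\rho^2\quad\text{for all }h.$$
Taking $h=0$ gives $\langle\alpha,\beta\rangle\ge-\rho^2$, and so $\|\alpha+\beta\|\ge\nu-\sqrt2\rho$.

Next take $h$ of length $\rho$ with $\langle h,\alpha+\beta\rangle=\rho\|\alpha+\beta\|$. Proposition 2.2(i) gives $\|d(h)-h\|\le\rho/3$. Hence
$$-\rho^2\le\tfrac43\rho^2-\rho(\nu-\sqrt2\rho)+\tfrac13\rho\nu+\langle\alpha,\beta\rangle.$$
Rearranging proves the claim. ∎

**Lemma 3.5.** *Let $\eta=10^{-5}\sqrt\mu$ and $w_j=w_0+jd$ for $-2\le j\le2$. If $q(w_{-2},w_2)\le4\eta^2$, then*
$$\|2\theta(w_0)-\theta(w_{-1})-\theta(w_1)\|_{w_1}\le\sqrt\mu/100.$$

No bound on the length of $d$ is assumed.

*Proof.* Let $Z_j=(\theta_j,u_j,b_j,y_j)$ be the graph point at $w_j$, with local norm $\|\cdot\|_j$. By (3.9), all losses between the five points are at most $4\eta^2$.

*Step 1: second differences are small at their centers.* For $(j,i)\in\{(0,1),(0,2),(1,1)\}$, put
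$$\alpha_{ji}=\tfrac12(\theta_{j+i}+\theta_{j-i})-\theta_j,\qquad\beta_{ji}=\tfrac12(u_{j+i}+u_{j-i})-u_j.$$
Apply (3.11) to $Q_f$ and the solutions at $w_j$ and $w_{j\pm i}$. Since $a_j$ is the midpoint of $a_{j\pm i}$, we obtain $\langle\alpha_{ji},\beta_{ji}\rangle\le\eta^2$. Lemma 3.4 with $\rho=\eta$ then yields
$$\|\alpha_{ji}\|_j\le8\eta,\qquad\|\beta_{ji}\|_j^*\le8\eta.\tag{3.12}$$
Up to sign, the extrapolation error is $h=2\alpha_{01}$, and $\|h\|_0\le16\eta$. It remains to bound $h$ in the norm at $w_1$.

*Step 2: changing the norm.* Let $P$ be the graph point over $(\theta_0+h,b_0)$, with $u$-component $u_0+e$. Proposition 2.2(i) gives $\|e\|_0^*\le22\eta$. Apply (3.11) with $Z_\pm=Z_{\pm2}$, and drop the nonnegative term $Q_g(P-Z_{-2})$:
$$\tfrac12Q_g(P-Z_2)\le\langle h-\alpha_{02},\ e-\beta_{02}\rangle+\eta^2\le721\eta^2.$$
The midpoint of $P$ and $Z_2$ has $b$-component $b_1$. So Lemma 3.4 applies to this pair with $Z=Z_1$, $\rho=36\eta$ and
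$$\alpha=\tfrac12h+\alpha_{11},\qquad\beta=\tfrac12e+\beta_{11}.$$
We bound $\langle h,e\rangle$ using the norms at $w_0$, and the other products using the norms at $w_1$:
$$\langle\alpha,\beta\rangle=\tfrac14\langle h,e\rangle+\langle\alpha,\beta_{11}\rangle+\langle\alpha_{11},\beta\rangle-\langle\alpha_{11},\beta_{11}\rangle\le152\eta^2+12\eta\nu.$$
Thus $\nu\le216\eta+7\eta+\nu/2$, so $\nu\le446\eta$. Finally,
$$\|h\|_1\le2(\nu+8\eta)\le10^3\eta=\sqrt\mu/100.\qquad∎$$

**Lemma 3.6 (MOVE).** *Suppose that the reduced problem at $w$ is solved and that $\|w'-w\|\le\kappa^{O(1)}$. Then the one at $w'$ can be solved with*
$$O\big(\ell^2+\ell\sqrt{q(w,w')/\mu}\big)$$
*corrections.*

*Proof.* Parametrize the segment by $t\in[0,1]$. Choose $\sigma_0=2^{-L}$, with a nonnegative integer $L=O(\ell)$, so that $\sqrt2\,\kappa\sigma_0\|w'-w\|\le\sqrt\mu/100$. Since $z(\cdot)$ is nonexpansive, a computed solution at $t$ is warm at $t+\sigma_0$.

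We proceed in *runs*, starting at $t=0$. A run first solves the problem at $t+\sigma$ with $\sigma=\sigma_0$. As long as $t+2\sigma\le1$, it tries a correction at $t+2\sigma$ from the guess
$$2\tilde\theta(t+\sigma)-\tilde\theta(t).$$
After a success it doubles $\sigma$ and continues. After a failure, or when $t+2\sigma>1$, the run ends. The next run starts at $t+\sigma$, unless this equals $1$. All starting points are multiples of $\sigma_0$, so the procedure reaches $1$. Each run uses $O(\ell)$ corrections.

Consider the runs that end with a given value of $\sigma$. Their starting points are at least $\sigma$ apart, and there are at most $1/\sigma$ of them. Give each the window $J=[t-\sigma,t+3\sigma]$. At most three of these windows leave $[0,1]$.

Every other such run ended in a failure. Its guess differs from the exact extrapolation by at most $3\tau$, so Lemmas 3.2 and 3.5 force $q(J)>4\eta^2$. These windows split into four nonoverlapping families. By (3.9), their number is at most $4\sigma q(w,w')/\eta^2$. Summing over dyadic $\sigma$, the number of runs is at most
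$$\sum_\sigma\Big(3+\min\Big\{\frac1\sigma,\frac{4\sigma q(w,w')}{\eta^2}\Big\}\Big)=O\big(\ell+\sqrt{q(w,w')/\mu}\big).\qquad∎$$

### 3.4. Convergence analysis

We first record the effect of rounding. If $\|z-\tilde z\|\le\rho$, then
$$\mathcal G(\mathrm{ROUND}(\tilde z,\rho))\le\mathcal G(z)+4\kappa^2\rho.\tag{3.13}$$
To see this, let $d$ be the distance from the rounded point to $\tilde z$. Passing from $z$ to the rounded point increases $F$ by at most $\kappa^2(\rho-d^2/\rho)$. It increases the $2\kappa^2$-Lipschitz function $F^*(-S\,\cdot)$ by at most $2\kappa^2(d+\rho)$. Now use $2d-d^2/\rho\le\rho$.

**Lemma 3.7.** *Suppose that a phase starts with $\mathcal G(z^0)\le G$ and $\varepsilon<G\le8\kappa^3$. Then it produces a point with gap at most $G/2$, using $O(\ell^2/\varepsilon+\ell^{5/2}\sqrt k)$ corrections.*

*Proof.* The choice of $\mu$ gives $\delta\le G/100$. Since $\Delta(z,z^0)\ge-G$, inequality (3.4) implies
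$$\langle v(w),z^0-z(w)\rangle\le2G\quad\text{for all }w.\tag{3.14}$$
Define
$$r_\lambda(w)=v(w)+\lambda(z(w)-z^0),\qquad\gamma=\sqrt{\lambda G}.$$
We show by induction that the loop for $\lambda$ starts with $\|r_\lambda\|\le3\gamma$ and ends with $\|r_\lambda\|\le\gamma$.

*The first loop.* At $w=z^0-S_2z^0$ we have $v=(I-S_2)(z^0-z)$. So (3.14) gives $\|z-z^0\|^2\le2G$, and $r_1=S_2(z-z^0)$ has norm at most $\sqrt{2G}$.

*One loop.* Put $M=\lambda I+S_2$. With $z(w)$ in place of $\tilde z$, the update (3.3) is
$$\mathcal R(w)=w-2(I+M)^{-1}r_\lambda(w)=(I+M)^{-1}\big[(I-M)(2z(w)-w)+2\lambda z^0\big].$$
The matrix $M$ is normal, with eigenvalues $\lambda+is$ where $|s|\le1$. Thus the singular values of $I+M$ lie in $[1,\sqrt5]$, and
$$\|(I+M)^{-1}(I-M)\|\le\sqrt{1-4\lambda/5}\le1-\lambda/3.$$
In particular, the computed update is within $2\tau$ of $\mathcal R(w)$.

Let $w^0,\dots,w^T$ be the iterates, where $T=15/\lambda$, and define $w^{T+1}$ by one more use of (3.3). Put $d_t=\|w^{t+1}-w^t\|$ and $q_t=q(w^t,w^{t+1})$. By (3.8),
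$$d_{t+1}\le(1-\lambda/3)\sqrt{d_t^2-4q_t}+4\tau.\tag{3.15}$$
Our choice of $\tau$ ensures $\tau\le\lambda\gamma/100$. Then $d_0\le7\gamma$ and
$$d_t\le(7e^{-\lambda t/3}+0.12)\gamma\le8\gamma.$$
It follows that $\|r_\lambda(w^T)\|\le2(d_T+2\tau)\le\gamma$.

Squaring (3.15) gives $d_{t+1}^2\le d_t^2-4q_t+\lambda\gamma^2$. Summing, we get $\sum_{t<T}q_t\le16\gamma^2$. By Cauchy–Schwarz,
$$\sum_{t<T}\sqrt{q_t/\mu}\le16\sqrt{G/\mu}=O(\sqrt{k\ell}).\tag{3.16}$$
This bound does not grow with the length of the loop.

*Passing to the next loop.* At $w^T$, put $D=\|z-z^0\|$. Inequality (3.14) gives $\lambda D^2\le2G+\gamma D$, and hence $\lambda D\le2\gamma$. Therefore
$$\|v\|\le3\gamma,\qquad\|r_{\lambda/2}\|\le2\gamma\le3\sqrt{\lambda G/2}.$$
This completes the induction.

*The final gap.* After the last loop, $\|v\|\le0.03\sqrt{\varepsilon G}$. Let $m_1,m_2\in\{0,\varepsilon\}$ be the moduli supplied by (N3), with zero used only for a domain in the unit ball. Apply (3.4) at $(z+z')/2$. Since $\Delta(z,\cdot)$ is concave with these moduli and vanishes at $z$,
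$$\begin{aligned}
\Delta(z,z')&\le2\delta+\langle v,z-z'\rangle-\tfrac{m_1}4\|x-x'\|^2-\tfrac{m_2}4\|y-y'\|^2\\
&\le2\delta+2\max\{2\|v\|,\|v\|^2/\varepsilon\}\le G/4.
\end{aligned}$$
By (3.13), the rounded point has gap at most $G/2$.

*The cost.* The phase has $O(\ell)$ loops and $O(1/\varepsilon)$ moves, each of length at most $8\sqrt G$. Lemmas 3.3 and 3.6, together with (3.16), give the stated number of corrections. ∎

**Theorem 3.8.** *Let $A$ be any matrix, let $f,g$ satisfy the assumptions following (1.1), and let $\varepsilon>0$. With probability at least $1-1/\kappa$, Algorithm 1 returns a point with $\mathcal G\le\varepsilon$. It uses*
$$O\big((1+\mathcal I)\log^5\kappa\big)$$
*primal subproblems and $\kappa^{O(1)}$ Euclidean proximal steps on $g$. Each primal kernel is quadratic, and its Hessian is a positive multiple of the identity plus a positive semidefinite matrix of rank at most $k$.*

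*Proof.* Apply (3.13) with $z$ a saddle point and $\tilde z=0$. This shows that the first phase starts with gap at most $8\kappa^3$. Lemma 3.7 then applies to each of the $O(\ell)$ phases. A correction costs $O(\ell)$ primal subproblems, so in normalized units the total is
$$O(\ell^4/\varepsilon+\ell^{9/2}\sqrt k).$$
Property (N2) gives the stated bound.

As long as all estimates succeed, at most $\kappa^{O(1)}$ of them are requested. Choose their failure probability so that a union bound gives $1/\kappa$. We stop the algorithm if it exceeds its budget or obtains an estimate $H$ that is not positive definite. The bounds on the cost then hold in every run. ∎

**Remark 3.9.** Consider minimizing $f(x)+\frac1m\sum_{i=1}^ml_i(\langle a_i,x\rangle)$, where the $l_i$ are convex and 1-Lipschitz, $\|a_i\|\le1$, and $\operatorname{dom}f$ lies in the ball of radius $R$. Take the rows of $A$ to be $a_i^\top/m$ and $g(y)=\frac1m\sum_il_i^*(y_i)$. The dual proximal step splits into scalar problems, and $\|A\|_FR_1R_2\le R$. So $\widetilde O(1+\sqrt{R/\varepsilon})$ subproblems in the regularizer $f$ suffice for every such data set. The corresponding PDHG bound is $O(1+R/\varepsilon)$.

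## 4. Near-Optimality for Every Coupling Matrix

Our hard instance uses a chain of hidden directions, as in [17, 23]. To fit it into dimension about $N^2$, we use the idea of a wall function from Bubeck, Jiang, Lee, Li and Sidford [5]. The form below works for arbitrary kernels on both sides of (1.1). Part (ii) of the theorem is the classical resisting-oracle version of the same argument.

**Theorem 4.1.** *Fix any $A$, $R_1,R_2>0$, $\varrho_1,\varrho_2\ge0$ and $\varepsilon>0$. Suppose that a method uses at most $N$ primal and $K$ dual subproblems. Suppose also that, for every $f,g$ as in (1.1), it returns a point with $\mathcal G\le\varepsilon$ with probability at least $1/2$.*

*(i) For an absolute constant $c>0$,*
$$N+1\ge\frac{c\,\mathcal I}{\sqrt{\log(N+K+2)}}.$$

*(ii) If the method is deterministic, then also $N+1\ge s_{3N+K+3}/(8\omega)$.*

*Proof.* Put $T=N+1$ and $\eta=1/(16T)$. For (i), take
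$$D=2T+\big\lceil2048\,T^2\log\big(16T(N+K+1)\big)\big\rceil.$$
For (ii), take $D=2T+N+K+1=3N+K+3$. We show in both cases that $s_D\le8T\omega$. This is (ii), and (i) follows by taking $k=D-1$ in (1.2).

*Step 1: an instance with identity coupling.* Let $e_1,\dots,e_{2T}$ be orthonormal in $\mathbb R^D$, and write $x_j=\langle x,e_j\rangle$. Define the convex functions
$$W_t(x)=\max\big\{\langle p,x\rangle+\sqrt{1-\|p\|^2}\ :\ \|p\|\le1,\ |p_j|\le\eta\text{ for }j\le t\big\},$$
and put $W=W_{2T}$. On the ball of radius $\sqrt{2T}$, let
$$\begin{aligned}
\hat f(x)&=\sum_{i=1}^{T}\max\{|x_{2i-1}-x_{2i}|,\ \eta W(x)\},\\
\hat g(y)&=-y_1+\sum_{i=1}^{T-1}\max\{|y_{2i}+y_{2i+1}|,\ \eta W(y)\}.
\end{aligned}$$
Both functions are $+\infty$ elsewhere. Let $\hat{\mathscr L}$ and $\hat{\mathcal G}$ refer to this pair with coupling $\langle x,y\rangle$.

Take $x'=-\sum_je_j$ and $y'=\sum_j(-1)^{j+1}e_j$. At both points, $W\le1+2T\eta=9/8$. Hence, for all $x,y$ in the ball,
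$$\hat{\mathscr L}(x,y')\ge1-\tfrac9{128},\qquad\hat{\mathscr L}(x',y)\le\tfrac9{128}-y_{2T}.$$
It follows that
$$\hat{\mathcal G}(x,y)\ge\tfrac{55}{64}-|y_{2T}|.\tag{4.1}$$

*Step 2: later directions are hidden.* For even $t$, obtain $\hat f_t$ from $\hat f$ by replacing $W$ with $W_t$, and replacing each summand whose two indices exceed $t$ with $\eta W_t$. For odd $t$, define $\hat g_t$ in the same way. These functions are convex and depend only on $e_1,\dots,e_t$.

Let $x_\perp$ be the component of $x$ orthogonal to $e_1,\dots,e_t$. Call $x$ *$t$-generic* if
$$|x_j|\le\tfrac\eta2\|x_\perp\|\quad\text{for all }j>t.$$
We claim that, near a $t$-generic point, the truncated function equals the full one.

The maximizer $p$ defining $W_t(x)$ is unique by strict concavity, and so depends continuously on $x$. Its component $p_\perp$ is a nonnegative multiple of $x_\perp$ and has norm at most one. At a $t$-generic point we therefore have $|p_j|\le\eta/2$ for $j>t$. By continuity, $W=W_t$ nearby. Moreover, for $j,j'>t$,
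$$|x_j\pm x_{j'}|\le\eta\|x_\perp\|<\eta\sqrt{1+\|x_\perp\|^2}\le\eta W_t(x).$$
So the later summands equal $\eta W_t$ nearby, which proves the claim.

A local minimizer of a convex function is global. Thus, if a subproblem for the truncated function has a $t$-generic solution, the subproblem for the full function has the same solution and value. This holds for every kernel. Reports of disjoint domains also agree, since the domains are fixed.

*Step 3: simulating the method.* Answer the $i$-th primal subproblem using $\hat f_{2i}$. Answer a dual subproblem that follows exactly $i$ primal ones using $\hat g_{2i+1}$. Stop the method if it exceeds its budget. Call the subscript the *level* of the answer, and give the output $y$ the level $2N+1=2T-1$. Levels never decrease. So a point of level $t$ depends only on $e_1,\dots,e_t$ and the randomness of the method.

For (i), choose the orthonormal system uniformly at random. Given $e_1,\dots,e_t$, each later $e_j$ is uniform on the unit sphere of their orthogonal complement. By the standard spherical cap bound, a point of level $t$ fails to be $t$-generic with probability at most
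$$4T\exp\big(-(D-2T)\eta^2/8\big).$$
By the choice of $D$, all of the at most $N+K+1$ points are generic with probability at least $3/4$.

For (ii), choose each $e_j$ when it is first needed, orthogonal to the earlier directions and answers. Choose the remaining directions at the end, orthogonal also to the output. The dimension $D$ permits this, and all points are then generic.

When all points are generic, the simulation coincides with a true run on $(\hat f,\hat g)$. A feasible output then has $|y_{2T}|\le\frac\eta2\sqrt{2T}<1/16$, and (4.1) gives $\hat{\mathcal G}>3/4$. In both cases, there is therefore a fixed system $e_1,\dots,e_{2T}$ for which $\hat{\mathcal G}>3/4$ with probability at least $3/4$.

*Step 4: embedding into $A$.* Suppose that $s_D>8T\omega$. Let the columns of $U$ and $V$ be the first $D$ left and right singular vectors, and let $\Sigma=\operatorname{diag}(s_1,\dots,s_D)$. Put $r_i=\sqrt{\varepsilon/\hat\varrho_i}\le R_i$ and
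$$x=\frac{r_1}{\sqrt{2T}}V\hat x,\qquad y=\frac{r_2s_D}{\sqrt{2T}}U\Sigma^{-1}\hat y.$$
These maps send the ball of radius $\sqrt{2T}$ into the balls of radii $r_1$ and $r_2$. Also,
$$\langle Ax,y\rangle=\gamma\langle\hat x,\hat y\rangle,\qquad\gamma=\frac{s_D\,\varepsilon}{2T\omega}>4\varepsilon.$$
On the two images, set
$$f(x)=\gamma\hat f(\hat x)+\tfrac{\varrho_1}2\|x\|^2,\qquad g(y)=\gamma\hat g(\hat y)+\tfrac{\varrho_2}2\|y\|^2,$$
and let both be $+\infty$ elsewhere. This pair satisfies the assumptions of (1.1). A subproblem for $f$ or $g$ is a subproblem for $\hat f$ or $\hat g$ with another known kernel, so Step 3 applies. Each quadratic term lies in $[0,\varepsilon/2]$. With probability at least $3/4$, the output therefore satisfies
$$\mathcal G\ge\gamma\hat{\mathcal G}-\varepsilon>2\varepsilon.$$
This contradicts the guarantee of the method. ∎

**Remark 4.2.** Let $R_1=R_2=1$ and $\varrho_1=\varrho_2=0$. Suppose that the nonzero singular values are $s_j=j^{-\beta}$ for a fixed $\beta>0$, and that $\operatorname{rank}A\ge\varepsilon^{-2}$. With a sufficiently large polynomial budget of dual steps, Theorems 3.8 and 4.1(i) give primal complexity
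$$\widetilde\Theta\big(\varepsilon^{-1/(1+2\beta)}\big).$$
By Theorem 4.1(ii), a deterministic method with a bounded number of dual subproblems per primal one needs $\Omega(\varepsilon^{-1/(1+\beta)})$ primal subproblems. This includes the TBDA with any deterministic rule for its kernels. The gain is therefore in the exponent of the rate.

## 5. Conclusions

For bilinearly coupled saddle point problems on bounded domains, with polynomially many dual steps allowed, the randomized primal complexity is given by the index (1.2) up to logarithmic factors and an additive constant. This holds for every coupling matrix, with or without strong convexity. The costs of the large and small singular values add, because extrapolation makes each re-solve depend on a loss that telescopes.

The result is a complexity statement, and we make no claim of practical speed. The polynomial bounding the dual work has not been optimized, and a subproblem with kernel $I+C^\top HC$ can be harder than a Euclidean proximal step. We also leave open the exact logarithmic factors and the smallest dual budget that attains the index.
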